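# Label Shift Across Modalities: Sharp Thresholds for the Number of Parallel Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous label shift, labeled source data and unlabeled target data lie in unrelated feature spaces, linked only by a few unlabeled parallel instances. The existing guarantee for the importance weights applies once the spaces are aligned, and it does not say how many parallel instances are needed. We determine this number up to constant factors, including when the source and target are linked only through pivot modalities. Suppose there are $k$ separated classes, $d$ features per modality and abundant source labels, and that the two halves of a pair are independent given their label. Then estimating the weights to a fixed small accuracy, for a target $h$ links away from the source, takes
$$\Theta\big(d^{\,1-1/\min\{2h,\;h+2k-3\}}\big)$$
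pairs per link. Classifying target points with any constant advantage over chance takes $\Omega(d)$ pairs. The number of classes thus enters the exponent: each additional class costs as much as two additional pivots, until the cost of a round trip is reached. We also find the threshold for all intermediate amounts of source data, and we give an estimator that attains it without aligning the spaces.

## 1. Introduction

Suppose that we have labeled Spanish articles and want the topic proportions of an unlabeled Italian collection. The vocabularies are unrelated, and the proportions differ between the collections. We also have a few Spanish–Italian pairs of articles on a common, unknown topic. Or we may have only Spanish–English and English–Italian pairs, so that English serves as a pivot.

Xu, Tang and Hou (2025) formalized the direct case as Heterogeneous Label Shift (HLS). Their method maps both domains to a common space and estimates the importance weights from a confusion matrix. Their bound on the weight error (Theorem 4.8 there) presupposes that the class-conditional distributions have been aligned, and the number $n_p$ of parallel instances does not appear in it. Yet these instances are the scarce resource: their text experiments use 100 pairs for more than 1,000 target features. We therefore ask: **how many parallel instances are needed to learn the label shift?**

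There are three obstacles. (1) With far fewer pairs than features, no useful target classifier can be learned in the worst case. (2) Each modality distorts the label information by an unknown matrix, and only the source has labels with which to calibrate it. (3) With three or more classes these matrices need not commute, so their effects cannot be removed by taking ratios.

We address these obstacles with statistics indexed by walks through the modalities. Long walks need more data, so the problem is to find the shortest walks that determine the weights. Our contributions are the following.

- We give a necessary and sufficient condition for consistent weight estimation on any fixed network of modalities. It depends on the network only through the distance from source to target.
- We show that the weights are determined either by round trips from the source, or by one-way trips with at most $k-2$ detours, supported by walks of no greater cost. This yields an estimator that needs sublinearly many pairs.
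- We prove a matching lower bound for all estimators. It uses two label shifts whose likelihoods agree exactly unless the sample contains a rare chain of coincidences.

## 2. Related Works

**Label shift.** On a common feature space, the weights can be estimated by inverting the confusion matrix of a fixed predictor (Lipton et al., 2018; Azizzadenesheli et al., 2019). Tachet des Combes et al. (2020) combine this with representation learning, and Xu et al. (2025) extend the combination to different feature spaces. Wang et al. (2026) treat missing modalities, with one reference modality observed in every domain. Esuli et al. (2020) study cross-lingual estimation of class proportions empirically. We assume neither a shared modality nor a given target predictor.

**Learning from parallel instances.** Our sampling model is the conditional independence model of co-training (Blum & Mitchell, 1998). Sun et al. (2026) use random matrix theory to predict that canonical correlation analysis needs more than $d$ pairs to reveal a shared direction. Shrestha et al. (2026) identify a transfer map from one pair under a sparsity assumption on its Jacobian. Zhao et al. (2020) bound translation error along paths in a graph of languages. These works aim to recover a representation or a map. Our thresholds lie in a regime where even classification is impossible.

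**Inference with sublinear samples.** The closest results concern two classes on a single feature space. For nearly uniform distributions on $d$ symbols, order $\sqrt d$ samples decide which class generated an unlabeled batch (Kelly et al., 2013; Gerber & Polyanskiy, 2022). Gerber et al. (2023) allow the batch to be a mixture. Our case $h=1$ with abundant source labels has the same exponent $1/2$. To our knowledge, the general threshold and its dependence on $k$ are new.

**Techniques.** Kong and Valiant (2018) estimate products of covariance matrices from sublinear samples, and our Lemma 4.4 follows their idea. The shortening step in Theorem 4.5 is modeled on equivalence tests for weighted automata (Schützenberger, 1961; Tzeng, 1992). The lower bound uses random perturbations in the style of Paninski (2008) and the viewpoint of information percolation (Abbe & Boix, 2018; Polyanskiy & Wu, 2018).

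## 3. Problem Setting and Concepts

Table 1 collects the main notation.

| Notation | Definition |
|---|---|
| $k$, $m=k-1$ | number of classes, dimension of the label contrasts |
| $\mathcal G=(\mathcal V,\mathcal E)$ | network of modalities |
| $h$ | distance in $\mathcal G$ from the source $s$ to the target $t$ |
| $n_s,\ n_t,\ n_p$ | numbers of source points, target points, and pairs per link |
| $\rho_s,\ \rho_p$ | $1+d/n_s$ and $1+d/n_p$ |
| $\mathbf w=q/p$ | importance weights (entrywise ratio) |

*Table 1.* Notation.

### 3.1. Problem Setting

Let $\mathcal G$ be a finite connected simple graph, with vertices $s$ and $t$ at distance $h\ge1$. Each modality $v\in\mathcal V$ has its own feature space of dimension at most $d$, which we pad with zeros to $\mathbb R^d$. It has unknown class-conditional distributions $P_{v,1},\dots,P_{v,k}$ with means $\mu_{v,y}$, where $k\ge2$. No relation between different modalities is assumed.

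*Problem 1 (HLS on a network).* We observe the following independent i.i.d. samples, with $1\le n_p\le\min\{n_s,n_t\}$:

- $\mathcal S$: $n_s$ labeled points $(X,Y)$, with $Y\sim p$ and $X\sim P_{s,Y}$;
- $\mathcal T$: $n_t$ unlabeled points from $\sum_y q(y)P_{t,y}$;
- $\mathcal O_e$, for each link $e=\{u,v\}\in\mathcal E$: $n_p$ unlabeled pairs from $\sum_y r_e(y)\,P_{u,y}\otimes P_{v,y}$.

The label distributions $p$, $q$ and $r_e$ are unknown and may all differ. The goal is to estimate $\mathbf w=q/p$.

A single link gives the three samples of Xu et al. They describe the pairs as drawn from a product distribution and as sharing a label, which we read as a product within each class. Without some such assumption the weights are not identifiable (Appendix A.6).

### 3.2. Concepts

● *Regular instances.* Fix $0<\gamma\le1/(4k)$. Throughout, constants depend only on $k$, $\gamma$ and $\mathcal G$, and $C$ may change from line to line.

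**Definition 3.1 (Regularity).** An instance is *regular* if all entries of $p$, $q$ and the $r_e$ are at least $\gamma$, and every modality $v$ satisfies
$$\mathbb E_{P_{v,y}}XX^\top\preceq I\ \text{ for all }y,\qquad \Big\|\sum_y u_y\mu_{v,y}\Big\|\ge\gamma\|u\|\ \text{ for all }u\perp\mathbf 1 .$$

The first condition fixes the scale, and the second keeps the class means affinely independent. There are no further distributional assumptions.

● *Walk moments.* Number a shortest path from $s$ to $t$ as $0,1,\dots,h$. Let sample $0$ be $\mathcal S$, let sample $i$ consist of the pairs on the link $\{i-1,i\}$ for $1\le i\le h$, and let sample $h+1$ be $\mathcal T$. Write their label distributions as $r_0=p,r_1,\dots,r_{h+1}=q$. Modality $i$ appears in samples $i$ and $i+1$.

Let the columns of $U\in\mathbb R^{k\times m}$ be an orthonormal basis of $\mathbf 1^\perp$, and define
$$M_i=[\mu_{i,1},\dots,\mu_{i,k}]\,U,\qquad K_i=M_i^\top M_i,$$
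$$D_i=U^\top(\operatorname{diag}r_i-r_ir_i^\top)U,\qquad \delta_i=U^\top(r_{i+1}-r_i).$$
For a regular instance, $D_i$ is positive definite and $\gamma^2I\preceq K_i\preceq kI$. Three kinds of quantities have unbiased estimators:
$$\operatorname{Cov}_0(X_0,U^\top e_Y)=M_0D_0,\qquad \operatorname{Cov}_i(X_{i-1},X_i)=M_{i-1}D_iM_i^\top,\qquad \mathbb E_{i+1}X_i-\mathbb E_iX_i=M_i\delta_i. \tag{1}$$
Here $X_i$ is the feature vector in modality $i$, and the subscript on $\operatorname{Cov}$ or $\mathbb E$ names the sample.

**Definition 3.2 (Walk moments).** A *walk* with $\ell\ge0$ steps is a sequence $\omega=(v_0,\dots,v_\ell)$ in $\{0,\dots,h\}$ with $|v_j-v_{j-1}|=1$. Put
$$K_\omega=K_{v_0}D_{\max(v_0,v_1)}K_{v_1}\cdots D_{\max(v_{\ell-1},v_\ell)}K_{v_\ell}.$$
The walk moments and their *costs* are as follows.

| Type | Endpoints | Moment | Cost |
|---|---|---|---|
| label–label | $0\to0$ | $D_0K_\omega D_0$ | $\rho_s^2\rho_p^{\ell-1}$ |
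| label–shift | $0\to i$ | $D_0K_\omega\delta_i$ | $\rho_s\rho_p^{\ell}$ |
| shift–shift | $i\to i$ | $\delta_i^\top K_\omega\delta_i$ | $\rho_p^{\ell+1}$ |

Each moment is a product of $\ell+2$ quantities from (1) or their transposes. It is also a polynomial in the tuple $\vartheta=(r_0,\dots,r_{h+1},K_0,\dots,K_h)$. Let $\Theta$ be the compact set of tuples in which each $r_i$ is a probability vector with entries at least $\gamma$, and each $K_i$ is symmetric with $\gamma^2I\preceq K_i\preceq kI$. This set does not depend on $d$.

## 4. Theoretical Analysis

We state the main theorem first and then the results behind its two halves. All proofs are in Appendix A.

### 4.1. Threshold Theorem

Define
$$\Lambda=\min\big\{\rho_s^2\,\rho_p^{2h-1},\ \ \rho_s\,\rho_p^{h+2k-4}\big\}. \tag{2}$$
The first term is the cost of a round trip from the source to the target. The second is the cost of a one-way trip with $k-2$ detours, where a detour is one step back followed by one step forward.

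**Theorem 4.1 (Threshold Theorem).** *There are constants $C,\alpha,\varepsilon_0>0$ such that the following hold for all $d\ge k$ and all sample sizes in Problem 1.*

*(i) On every regular instance, Algorithm 1 satisfies*
$$\mathbb E\|\hat{\mathbf w}-\mathbf w\|\le C(\Lambda/n_p)^{\alpha}.$$

*(ii) Every estimator satisfies*
$$\sup_{\text{regular}}\mathbb P\big(\|\hat{\mathbf w}-\mathbf w\|\ge\varepsilon_0\big)\ge\tfrac12e^{-Cn_p/\Lambda}-C/d .$$

*Hence, as $d\to\infty$, uniformly consistent estimation is possible if and only if $n_p/\Lambda\to\infty$.*

The condition involves neither $n_t$ nor any link outside a shortest path. So additional unlabeled target data and additional routes cannot improve the order of the threshold.

**Corollary 4.2 (Number of parallel instances).** *Fix $0<\varepsilon\le\varepsilon_0$. Let $n^*$ be the least $n_p$ for which some estimator has error below $\varepsilon$ with probability at least $3/4$ on every regular instance. As $d\to\infty$, we have $n^*=\Theta(d^{1-1/\lambda})$, with constants that may depend on $\varepsilon$, where*
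$$\lambda=\begin{cases}\min\{2h,\ h+2k-3\}&\text{if }n_s\ge d,\\ \min\{2h+2,\ h+2k-2\}&\text{if }n_s=n_p.\end{cases}$$

| | $h=1$ | $h=2$ | $h=3$ | $h=4$ | $h=5$ | $h=6$ |
|---|---|---|---|---|---|---|
| $k=2$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |
| $k=3$ | 1/2 | 3/4 | 5/6 | 6/7 | 7/8 | 8/9 |
| $k=4$ | 1/2 | 3/4 | 5/6 | 7/8 | 9/10 | 10/11 |
| $k\ge5$ | 1/2 | 3/4 | 5/6 | 7/8 | 9/10 | 11/12 |

*Table 2.* The exponent of $d$ when $n_s\ge d$. When $n_s=n_p$, move one column to the right.

Every exponent is below one. Classification behaves differently.

**Proposition 4.3 (Cost of classification).** *Let $d\ge8|\mathcal V|k^2$. For every rule that learns a target classifier, there is a regular instance on which its expected balanced accuracy is at most $1/k+|\mathcal E|n_p/d$.*

If two feature transformations align the class-conditional distributions, then a classifier on the common space has the same balanced accuracy in both domains. Guaranteeing an aligned classifier with a constant advantage therefore takes $\Omega(d)$ pairs. The weights can be learned from polynomially fewer.

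### 4.2. Importance Weight Estimation

When $n_p\ll d$, the empirical cross-covariances in (1) are dominated by noise. Their products along short walks can still be estimated accurately.

**Lemma 4.4.** *For a regular instance, every walk moment with at most $2h+4k$ steps has an estimator whose mean squared Frobenius error is at most $C\cdot\mathrm{cost}/n_p$, provided that $n_p$ exceeds a constant.*

Call a walk moment *admissible* if it has at most $2h+4k$ steps and cost at most $\Lambda$. Let $\Phi(\vartheta)$ be the vector that lists $r_0$ and all admissible moments.

**Theorem 4.5 (Identification by short walks).** *If $\vartheta,\vartheta'\in\Theta$ and $\Phi(\vartheta)=\Phi(\vartheta')$, then $r_i=r_i'$ for all $i$.*

The matrices $K_i$ need not be identified, and there is no genericity assumption. The proof looks at the first modality where the two tuples differ. Round trips to that modality from the source must be too costly, which makes round trips to it from the other end affordable. If the walks with at most $k-2$ detours spanned all label contrasts, they would calibrate that modality. So they satisfy linear relations, and these relations let us extrapolate to a *negative* number of detours. Negative detours cancel the unknown matrices.

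### 4.3. Indistinguishable Label Shifts

The lower bound rests on a reflection that changes the label shift but preserves the moments of short walks.

**Lemma 4.6.** *Let $\eta=1/(2\sqrt k)$. There are matrices $H_0,H_1\in\mathbb R^{m\times m}$ with singular values in $[1/2,1]$, and distinct vectors $z_0,z_1$ of norm $\eta$, with the following property. For $G_\sigma=H_\sigma H_\sigma^\top$, the quantities*
$$\operatorname{tr}G_\sigma^j\quad(j\ge0),\qquad z_\sigma^\top G_\sigma^jz_\sigma\quad(j\ge0),\qquad G_\sigma^jz_\sigma\quad(1\le j\le m-1)$$
*do not depend on $\sigma\in\{0,1\}$.*

An estimator may use statistics other than walk moments. The next theorem shows that they do not help.

**Theorem 4.7.** *There are two priors on instances, with deterministic weights $\mathbf w_0\ne\mathbf w_1$ that depend only on $k$. Each prior gives a regular instance with probability at least $1-4|\mathcal V|k^2/d$, and the resulting laws $\mathbb Q_0,\mathbb Q_1$ of the full data satisfy*
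$$1-d_{TV}(\mathbb Q_0,\mathbb Q_1)\ge e^{-Cn_p/\Lambda}.$$

Under both priors, $p$ and all the $r_e$ are uniform, and the target marginal is one fixed distribution. The lower bound therefore holds even if the learner is told all of these.

## 5. Algorithm

---

**Algorithm 1** Walk Moment Matching

1. **Input:** the samples along a shortest path from $s$ to $t$, and $\gamma$.
2. Split each sample into $2h+4k+2$ disjoint blocks of equal size, discarding any remainder.
3. Write each admissible moment as a product $Z_0\cdots Z_{\ell+1}$ of quantities from (1) or their transposes. Estimate $Z_j$ from block $j$ of the relevant samples, and multiply the estimates.
4. Collect these products and the empirical source label distribution in a vector $\hat\Phi$.
5. Let $\hat\vartheta$ be the lexicographically first minimizer of $\|\Phi(\vartheta)-\hat\Phi\|$ over $\Theta$.
6. **Output:** $\hat{\mathbf w}=\hat r_{h+1}/\hat r_0$.

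---

In step 3, a difference of means is estimated by the difference of the block averages. A covariance $\operatorname{Cov}(X,W)$ is estimated from $2N$ observations by
$$\frac1{2N}\sum_{j=1}^N(X^{(2j)}-X^{(2j-1)})(W^{(2j)}-W^{(2j-1)})^\top. \tag{3}$$
If $n_p$ is too small to form blocks of size two, the algorithm outputs $\mathbf 1$.

The products can be evaluated from right to left without forming any $d\times d$ matrix, so steps 2–4 take time linear in the size of the data. Step 5 is a nonconvex polynomial problem whose size depends only on $k$ and $h$.

## 6. Conclusion

We have determined how many parallel instances are needed to estimate a label shift across a network of modalities. The answer is sublinear in the dimension, and its exponent is set by the cheaper of a round trip and a one-way trip with $k-2$ detours.

The results are theoretical, and they concern conditionally independent pairs with $k$, $\gamma$ and the network held fixed. Our bounds are sharp in the dimension and polynomial in the inverse accuracy, but we have not found the best exponent $\alpha$. Exact thresholds for prescribed unequal dimensions, and for strongly dependent pairs such as literal translations, remain open.

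## A. Omitted Proofs

We repeatedly use $1\le\rho_s\le\rho_p$ and $h+2k-4=h+2m-2$.

### A.1. Proof of Theorem 4.1 and Corollary 4.2

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^A\le C|f|$ for some integer $A\ge1$ and some constant $C$.

**Upper bound.** If $n_p$ is bounded by a constant, the claim is trivial, because $\Lambda\ge1$ and the weights are bounded. Otherwise, Lemma 4.4 and the error bound $1/n_s$ for the empirical label distribution give $\mathbb E\|\hat\Phi-\Phi(\vartheta)\|^2\le C\Lambda/n_p$. By the choice of $\hat\vartheta$,
$$\|\Phi(\hat\vartheta)-\Phi(\vartheta)\|\le2\|\hat\Phi-\Phi(\vartheta)\|.$$
By Theorem 4.5, the Łojasiewicz inequality applies on $\Theta\times\Theta$ and gives
$$\|\mathbf w(\vartheta)-\mathbf w(\vartheta')\|^A\le C\|\Phi(\vartheta)-\Phi(\vartheta')\|^2 .$$
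As $d$ and the sample sizes vary, only finitely many families of admissible moments occur. Since the weights are bounded, one choice of $A$ and $C$ serves all of them. Thus $\mathbb E\|\hat{\mathbf w}-\mathbf w\|^A\le C\Lambda/n_p$, and Jensen's inequality proves (i) with $\alpha=1/A$.

**Lower bound.** Take the priors of Theorem 4.7 and set $\varepsilon_0=\|\mathbf w_0-\mathbf w_1\|/2$. Every value of $\hat{\mathbf w}$ is at distance at least $\varepsilon_0$ from $\mathbf w_0$ or from $\mathbf w_1$. Hence
$$\sum_{\sigma=0}^1\mathbb Q_\sigma\big(\|\hat{\mathbf w}-\mathbf w_\sigma\|\ge\varepsilon_0\big)\ge e^{-Cn_p/\Lambda}.$$
One of the two terms is at least half the right side. Subtracting the prior probability of an irregular instance proves (ii).

**The corollary.** In both regimes $\Lambda\asymp\rho_p^{\lambda-1}$. For large $d$, part (ii) shows that success requires $n_p\ge c\,(d/n_p)^{\lambda-1}$ for a constant $c>0$. Part (i) and Markov's inequality show that a sufficiently large constant multiple of $d^{1-1/\lambda}$ suffices. $\square$

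### A.2. Proof of Lemma 4.4

Write the moment as $Z_0\cdots Z_{\ell+1}$. Each factor has bounded operator norm, $Z_0$ has at most $m$ rows, and $Z_{\ell+1}$ has at most $m$ columns. Set $N_j=n_s$ if $Z_j$ is $M_0D_0$ or its transpose, and set $N_j=n_p$ otherwise.

The errors $\Delta_j=\hat Z_j-Z_j$ of the estimates in Algorithm 1 are centered. They are independent because they use different blocks. For fixed vectors $a,b$,
$$\mathbb E(a^\top\Delta_jb)^2\le C\|a\|^2\|b\|^2/N_j .$$
For a difference of means, this follows directly from regularity. For (3), condition on the two labels in a summand. Its two factors are then independent, and their projections on $a$ and $b$ have second moments at most $4\|a\|^2$ and $4\|b\|^2$.

Summing over rows and columns gives, for deterministic $P$ and for $Q$ independent of $\Delta_j$,
$$\mathbb E\|P\Delta_jQ\|_F^2\le C\,\|P\|_F^2\;\mathbb E\|Q\|_F^2/N_j. \tag{4}$$

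Expand $\prod_j(Z_j+\Delta_j)-\prod_jZ_j$. There is one term for each nonempty set $I$ of positions carrying an error. Let $j_1=\min I$, and bound this term from right to left.

- A factor $Z_j$ multiplies the mean squared norm by at most $C$.
- A factor $\Delta_j$ with $j\ne j_1$ multiplies it by at most $Cd/N_j$, by (4) with $P=I_d$.
- To the left of $\Delta_{j_1}$ stands a deterministic matrix of bounded norm with at most $m$ rows. By (4), these together contribute at most $C/N_{j_1}$.

The mean squared norm of the term is therefore at most
$$\frac C{N_{j_1}}\prod_{j\ne j_1}\Big(1+\frac d{N_j}\Big)=\frac C{N_{j_1}+d}\prod_j\Big(1+\frac d{N_j}\Big)\le\frac{C\rho_s^\nu\rho_p^{\ell+2-\nu}}{n_p\,\rho_p},$$
where $\nu\in\{0,1,2\}$ is the number of label ends of the moment. This equals $C\cdot\mathrm{cost}/n_p$, and the number of terms is bounded. $\square$

### A.3. Proof of Theorem 4.5

We have $r_0=r_0'$. Assume inductively that $r_j=r_j'$ for all $j\le i$, where $0\le i\le h$. It suffices to prove $\delta_i=\delta_i'$. Every walk below stays in $\{0,\dots,i\}$ and has at most $2h+4k$ steps.

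**Step 1: removing the known matrices.** The matrices $D_0,\dots,D_i$ are common to both tuples. Define invertible matrices by $A_0=I$ and $A_{j-1}A_j^\top=D_j$. By symmetry of $D_j$, also $A_jA_{j-1}^\top=D_j$. Within this proof, put
$$G_j=A_j^\top K_jA_j,\qquad z=A_i^{-1}\delta_i,$$
and define $G_j'$ and $z'$ in the same way. Each $G_j$ is symmetric positive definite, and
$$K_\omega=A_{v_0}^{-\top}\,G_{v_0}G_{v_1}\cdots G_{v_\ell}\,A_{v_\ell}^{-1}.$$
Write $G_\omega=G_{v_0}\cdots G_{v_\ell}$. Agreement of a moment of the three types is then equivalent to agreement of $G_\omega$, $G_\omega z$ and $z^\top G_\omega z$, respectively. We must show that $z=z'$.

**Step 2: the first disagreement.** The direct walk from $0$ to $i$ has label–shift cost $\rho_s\rho_p^i\le\Lambda$. If $G_j=G_j'$ for all $j\le i$, this walk gives $z=z'$.

Otherwise let $v\le i$ be the least index with $G_v\ne G_v'$. The round trip from $0$ to $v$ has different values under the two tuples, so it is not admissible:
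$$\rho_s^2\rho_p^{2v-1}>\Lambda. \tag{5}$$
Since $\rho_s^2/\rho_p\le\rho_s\le\Lambda$, we have $v\ge1$. Since $v\le h$, inequality (5) also forces $\Lambda=\rho_s\rho_p^{h+2m-2}$. Therefore
$$\rho_p^{2(h-v)+4m-3}=\frac{\Lambda^2}{\rho_s^2\rho_p^{2v-1}}<\Lambda. \tag{6}$$

**Step 3: short detours do not span.** For an integer vector $a=(a_v,\dots,a_i)$, define
$$u_a=\Big[\prod_{j=v}^i(G_jG_{j-1})^{a_j}G_j\Big]z,$$
with $j$ increasing from left to right. Define $u_a'$ in the same way, and let $|a|=\sum_ja_j$.

For $a\ge0$, the vector $u_a$ equals $G_\omega z$ for the walk from $v$ to $i$ that makes $a_j$ detours $j\to j-1\to j$ at each $j$. Prepending $0,\dots,v-1$ gives a label–shift walk with $i+2|a|$ steps, which is admissible when $|a|\le m-1$. The prefix $G_0\cdots G_{v-1}$ is invertible and common to both tuples. Thus
$$u_a=u_a'\qquad\text{for }a\ge0,\ |a|\le m-1. \tag{7}$$

For two such vectors $a$ and $b$, the number $u_a^\top G_v^{-1}u_b$ is a shift–shift moment with at most $2(i-v)+4(m-1)$ steps. It is admissible by (6). Using (7), we obtain
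$$u_a^\top\big(G_v^{-1}-G_v'^{-1}\big)u_b=0 .$$
Since $G_v\ne G_v'$, the vectors in (7) span a space of dimension at most $m-1$.

**Step 4: any number of detours.** We prove $u_a=u_a'$ for all $a\ge0$ by induction on $|a|$. Let $|a|\ge m$. List the detours of $a$ in decreasing order of $j$, and let $a^{(l)}$ retain the first $l$ of them. By Step 3, the $m$ vectors $u_{a^{(0)}},\dots,u_{a^{(m-1)}}$ are linearly dependent. So for some $l\le m-1$,
$$u_{a^{(l)}}=\sum_{l'<l}c_{l'}\,u_{a^{(l')}}, \tag{8}$$
where an empty sum is zero. By (7), the primed vectors satisfy the same relation.

Let $b=a-a^{(l)}$. Choose $j^*$ so that $b$ is supported on indices at most $j^*$, and $a^{(l)}$ on indices at least $j^*$. The matrix
$$T=\Big[\prod_{j=v}^{j^*-1}(G_jG_{j-1})^{b_j}G_j\Big]\,(G_{j^*}G_{j^*-1})^{b_{j^*}}\,\Big[\prod_{j=v}^{j^*-1}G_j\Big]^{-1}$$
satisfies $Tu_{a^{(l')}}=u_{b+a^{(l')}}$ for every $l'\le l$. Apply $T$ to (8), and apply its primed counterpart to the primed relation. This gives
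$$u_a-u_a'=\sum_{l'<l}c_{l'}\big(u_{b+a^{(l')}}-u'_{b+a^{(l')}}\big).$$
Each index on the right has fewer than $|a|$ detours, so the right side vanishes.

**Step 5: negative detours.** Fix all coordinates of $a$ except $a_j$. By the Cayley–Hamilton theorem, $u_a-u_a'$ satisfies a linear recurrence in $a_j\in\mathbb Z$. The polynomial of this recurrence is the product of the characteristic polynomials of $G_jG_{j-1}$ and $G_j'G_{j-1}'$. Its constant term is nonzero, so the recurrence can be run backwards. Treating one coordinate at a time, we conclude that $u_a=u_a'$ for every integer vector $a$.

Now take $a_i=-1$, $a_{i-1}=0$, $a_{i-2}=-1$, and so on alternately. A factor with $a_j=-1$ equals $G_{j-1}^{-1}$, and if $j>v$ it cancels the factor $G_{j-1}$ to its left. Hence $u_a=z$ if $i-v$ is odd, and $u_a=G_{v-1}^{-1}z$ if $i-v$ is even. The same holds for the primed tuple, and $G_{v-1}=G_{v-1}'$. In both cases $z=z'$. $\square$

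### A.4. Indistinguishable Label Shifts

#### A.4.1. Proof of Lemma 4.6

Let $H_0$ be diagonal with distinct entries in $[1/2,1]$. Let $z_0$ have norm $\eta$ and no zero coordinate. By the Vandermonde determinant, $z_0,G_0z_0,\dots,G_0^{m-1}z_0$ is a basis of $\mathbb R^m$.

Let $R$ be the orthogonal reflection in the hyperplane spanned by the last $m-1$ of these vectors. For $m=1$ this means $R=-1$. Put $H_1=RH_0$ and $z_1=Rz_0$. Then $z_1\ne z_0$, because $z_0$ lies outside the hyperplane. Moreover $G_1=RG_0R$ and $G_1^jz_1=RG_0^jz_0$, which gives all three identities. $\square$

#### A.4.2. Proof of Theorem 4.7

**Step 1: the priors.** Let $p$ and every $r_e$ be uniform. Put $\psi(y)=\sqrt k\,U^\top e_y$, so that $\|\psi(y)\|\le\sqrt k$. Under the uniform label distribution, $\psi(Y)$ has mean zero and covariance $I$. With the notation of Lemma 4.6, define
$$q_\sigma=\mathbf 1/k+Uz_\sigma/\sqrt k .$$
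This probability vector has entries at least $1/(2k)$, and $\mathbb E_{q_\sigma}\psi(Y)=z_\sigma$. The weights $\mathbf w_\sigma=kq_\sigma$ are distinct.

A *cell* is an element $c=(v,j)$ of $\mathcal V\times\{1,\dots,d\}$. Draw independent vectors $\xi_c$, uniform on the unit sphere of $\mathbb R^m$. Under prior $\sigma$, set $f_c=\eta H_\sigma\xi_c$ if $v=t$, and $f_c=\eta\xi_c$ otherwise.

A point of class $y$ in modality $v$ is $X=\sqrt d\,Be_J$. Here $J$ is uniform on $\{1,\dots,d\}$, and $B\in\{\pm1\}$ has conditional mean
$$\mathbb E[B\mid J=j,\,Y=y]=\big\langle f_{(v,j)},\ \psi(y)-z_\sigma\mathbb 1\{v=t\}\big\rangle .$$
The right side is at most $\eta(\sqrt k+\eta)<1$ in absolute value. We say that the point lies in the cell $(v,J)$.

**Step 2: regularity.** Every class has $\mathbb EXX^\top=I$. Let $S_v=d^{-1}\sum_j\xi_{(v,j)}\xi_{(v,j)}^\top$. For $u\perp\mathbf 1$,
$$\Big\|\sum_yu_y\mu_{v,y}\Big\|^2=\frac kd\sum_j\langle f_{(v,j)},U^\top u\rangle^2\ge\frac{\lambda_{\min}(S_v)}{16}\|u\|^2 .$$
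Let $\mathcal A$ be the event that $\lambda_{\min}(S_v)\ge1/(2m)$ for every $v$. On $\mathcal A$ the instance is regular, since $1/(32m)\ge\gamma^2$. As $\mathbb E\|S_v-I/m\|_F^2\le1/d$, Markov's inequality gives $\mathbb P(\mathcal A^c)\le4|\mathcal V|k^2/d$.

**Step 3: the likelihood.** Condition on the cells of all observed points, which we call the *design*. The design is independent of the $\xi_c$ and has the same law under both priors. The remaining data are the signs and the source labels. Given the $\xi_c$, their density with respect to the uniform distribution has one factor per observation:
$$\begin{array}{ll}
\text{source point in cell }c: & 1+B\langle f_c,\psi(Y)\rangle,\\
\text{point of }\mathcal T: & 1,\\
\text{pair in cells }c,c'\text{ outside modality }t: & 1+BB'\langle f_c,f_{c'}\rangle,\\
\text{pair in cells }c,c'\text{ with }c\text{ in modality }t: & 1+BB'\langle f_c,f_{c'}\rangle-B\langle f_c,z_\sigma\rangle .
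\end{array} \tag{9}$$
All factors are positive. Each pair factor is at least $1-2\eta^2\ge3/4$.

**Step 4: averaging over the prior.** Expand a product of factors from (9), with each observation used at most once. In each term, an observation contributes either $1$ or, up to sign, one of the following:

- a *bridge* $\langle f_c,f_{c'}\rangle$;
- a *label end* $\langle f_c,\psi(Y)\rangle$;
- a *shift end* $\langle f_c,z_\sigma\rangle$.

For $\xi$ uniform on the sphere, odd moments vanish, and
$$\mathbb E\prod_{l=1}^{2j}\langle\xi,a_l\rangle=\frac{1}{m(m+2)\cdots(m+2j-2)}\sum_{\text{matchings}}\ \prod_{\{l,l'\}}\langle a_l,a_{l'}\rangle ,$$
where the sum is over perfect matchings of $\{1,\dots,2j\}$. This follows from the Gaussian moment formula, by writing a standard Gaussian vector as $\xi$ times an independent radius.

Apply this formula in every cell. The occurrences of each $f_c$ are matched two at a time, and we call each match a *junction*. Up to scalars independent of $\sigma$, a junction contributes the matrix $G_\sigma$ in modality $t$ and the identity elsewhere. A bridge meets two junctions and an end meets one, so the bridges and ends split into cycles and paths. A component with $j$ junctions in modality $t$ has the value
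$$\operatorname{tr}G_\sigma^j,\qquad z_\sigma^\top G_\sigma^jz_\sigma,\qquad\psi(Y)^\top G_\sigma^jz_\sigma,\qquad\text{or}\qquad\psi(Y)^\top G_\sigma^j\psi(Y'),$$
according as it is a cycle, a shift–shift path, a label–shift path or a label–label path. In the third case $j\ge1$, because a shift end lies in modality $t$.

The averaged product is thus a linear combination of products of these values, with coefficients independent of $\sigma$. By Lemma 4.6, a value can depend on $\sigma$ only in two cases.

(a) *A label–label path with $j\ge1$.* Its junctions trace a walk in $\mathcal G$ from $s$ to $t$ and back. It therefore uses at least $2h$ distinct pairs.

(b) *A label–shift path with $j\ge m$.* Its junctions trace a walk from $s$ that visits $t$ at least $m$ times. Since $\mathcal G$ has no loops, it has at least $h+2(m-1)$ bridges. Counting its shift end, it uses at least $h+2m-1$ distinct pairs.

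**Step 5: such paths are rare.** A *chain* is a sequence of distinct observed pairs, each given an orientation, in which the second point of each pair shares a cell with the first point of the next. Call a chain *critical* in either of these cases:

- it has at least $2h$ pairs, and two distinct source points lie in its first and last cells, respectively;
- it has at least $h+2m-1$ pairs, and a source point lies in its first cell.

Whether a chain is critical depends only on the design. Cases (a) and (b) each require a critical chain.

Put $\tau=2|\mathcal E|n_p/d$ and $\kappa=\min\{1,n_s/d\}\le2/\rho_s$. Suppose first that $\tau\le1/2$, so that $\tau\le4|\mathcal E|/\rho_p$. There are at most $(2|\mathcal E|n_p)^L$ sequences of $L$ distinct oriented pairs. Each is a chain with probability at most $d^{-(L-1)}$, because the required coincidences involve disjoint sets of points. Given the cells of the pairs, the two conditions on source points have probabilities at most $\kappa^2$ and $\kappa$.

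Let $F$ be the set of pairs that begin a critical chain. Summing over $L$ gives
$$\mathbb E|F|\le4|\mathcal E|\,n_p\big(\kappa^2\tau^{2h-1}+\kappa\,\tau^{h+2m-2}\big)\le Cn_p/\Lambda. \tag{10}$$
If $\tau>1/2$, let $F$ be the set of all pairs. In that case $\rho_s$, $\rho_p$ and $\Lambda$ are bounded, so again $\mathbb E|F|\le Cn_p/\Lambda$.

**Step 6: the overlap.** Let $L_\sigma$ be the density of the data given the design under $\mathbb Q_\sigma$. Delete from (9) the factors of the pairs in $F$, and average the remaining product over the $\xi_c$. The result is a probability density $\bar L$. It does not depend on $\sigma$, by Step 4, because no critical chain remains.

Each deleted factor is at least $3/4$, so $L_\sigma\ge(3/4)^{|F|}\bar L$ for both values of $\sigma$. Integrate, average over the design, and apply Jensen's inequality:
$$1-d_{TV}(\mathbb Q_0,\mathbb Q_1)\ge\mathbb E\,(3/4)^{|F|}\ge(3/4)^{\mathbb E|F|}\ge e^{-Cn_p/\Lambda}.\qquad\square$$

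### A.5. Proof of Proposition 4.3

Use prior $0$ conditioned on $\mathcal A$, an event of probability at least $1/2$. This prior is supported on regular instances, and it is invariant under changing the sign of any one $\xi_c$.

Draw a target test point with a uniform label. With probability at least $1-|\mathcal E|n_p/d$, its cell $c$ contains no point of an observed pair. This event is independent of the test label. On it, the likelihood (9) does not involve $\xi_c$, so the conditional law of $\xi_c$ given the training data is symmetric. The sign of the test point is then uniform whatever its label, and any classifier is correct with probability $1/k$.

The balanced accuracy averaged over the prior is therefore at most $1/k+|\mathcal E|n_p/d$. Some regular instance has accuracy at most this average. $\square$

### A.6. Why the Pairs Need an Assumption

Take one link, with $x_s,x_t,y\in\{\pm1\}$. For $b\in\{1/2,3/4\}$, let a pair and its hidden label have the probability mass function
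$$\tfrac18\big(1+\tfrac12x_sy+b\,x_ty+\tfrac14x_sx_t\big).$$
Let the source labels be uniform, and let the target label have mean $1/(4b)$. The laws of $(X_s,Y)$ and $(X_s,X_t)$ do not depend on $b$. Neither does the target marginal, since it has $\mathbb EX_t=1/4$. The two values of $b$ give different weights. Thus, if the halves of a pair may be arbitrarily dependent given their label, no amount of data determines $\mathbf w$.
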